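# GEOMETRIC MIXTURES AND THE LIMITS OF ADAPTIVE MARKOV CONTROL WITH UNBOUNDED COSTS: AVERAGE AND DISCOUNTED CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the system $x_{t+1}=F(x_t,a_t,\xi_t)$, with observed i.i.d. disturbances of unknown density and costs bounded by a weight function $W$. Optimal adaptive policies are usually constructed under a drift inequality for $W^p$, $p>1$, imposed on every action. We impose it only on one optimal stationary policy for each density. The densities form a known, totally bounded class with a majorant, against which the one-step growth factor of $W$ is square integrable.

We prove that a uniformly stable adaptive policy, asymptotically discount optimal or average optimal according to the criterion, exists exactly when the unnormalized geometric mixtures of the densities are uniformly stabilizable. We then obtain two sharp thresholds for the existence of optimal adaptive policies. They exist for all such models with at most $N$ actions if and only if $p\ge N$. They exist for all such models in which $W$ grows at most by a factor $M>1$ per step if and only if $M^p-1\ge p(e^{M-1}-1)$. Below either threshold there is a queue in which every policy has exponentially large expected costs for one of finitely many smooth densities.

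*2020 Mathematics Subject Classification:* 93E20, 93E35, 90C40.

*Keywords and phrases:* Markov control process, adaptive policy, drift condition, geometric mixture, lower bound.

## 1 Introduction

The processes studied in this paper are given by

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad t=0,1,\dots, \tag{1}$$

where $x_t$ is the state and $a_t$ the action. The controller knows $F$ and observes the i.i.d. disturbances $\xi_t\in\mathbb R^k$, but knows only that their density $\rho$ lies in a class $D$. The one-stage cost is nonnegative and bounded by a function $W\ge1$ of the state.

Minjárez-Sosa [13], following joint work with Gordienko [7], [8], constructs for such systems an asymptotically discount optimal policy and an average cost optimal policy. The main stability hypothesis is that, for some $p>1$ and $\beta_0<1$,

$$\int W^p[F(x,a,s)]\rho(s)\,ds\le\beta_0W^p(x)+b_0 \tag{2}$$

for *every* admissible action. In the queueing example of [13], even the slowest service must be stable. Thus no error of estimation can destabilize the system.

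Our objective is to find how far this hypothesis can be relaxed. We require (2) only for $a=f_\rho(x)$, where $f_\rho$ is an optimal stationary policy for $\rho$. Under a majorant and compactness condition on $D$ (Assumption 2.1), and a minorization condition on $f_\rho$ in the average case (Assumption 5.1), we prove the following for both criteria.

- A uniformly stable optimal adaptive policy exists if and only if the geometric mixtures $\rho_1^{\lambda_1}\cdots\rho_m^{\lambda_m}$ of members of $D$, each treated as a known disturbance law of mass at most one, can be stabilized with common constants. This comes from an exact identity for the minimax decay rate of $EW(x_t)$ (Theorem 3.4).
- All models with at most $N$ actions admit an optimal adaptive policy if and only if $p\ge N$.
- All models with $W(x_{t+1})\le MW(x_t)$, where $M>1$, admit one if and only if

$$M^p-1\ \ge\ p\,(e^{M-1}-1). \tag{3}$$

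So any $p>1$ is enough in [13], whereas under the weaker hypothesis no fixed $p$ is enough for all models.

Among later works, Adler and Subramanian [1] treat unbounded costs on countable spaces, assuming that the optimal policy for each parameter is stable under every other parameter. Shah, Xie and Xu [16] require a Lyapunov function only for the optimal policy, but they use a simulator and bounded rewards, and obtain stability in probability. Critical exponents for adaptive stabilization go back to Guo [9]; see [10] for recent results and references. Those obstructions arise from superlinear growth of unknown dynamics, while here $F$ is known and $W$ grows at most linearly. Moment stabilization with a known noise law is studied in [14], and universal strategies for exponential moments of a cost in [12]. We have not found the criterion or the thresholds above in the literature.

The difficulty is that an exponentially unlikely run of disturbances can both mislead the controller and make $W$ exponentially large. Accurate estimation alone therefore does not help. Our lower bound uses Hölder's inequality, as in the theory of Chernoff and Hellinger transforms [4]. The matching policy uses exponential weights [3], in the spirit of Blackwell's approachability theorem [2]. It serves as a fallback for Mandl's principle of estimation and control [11].

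Section 2 describes the model, and Section 3 contains the results on geometric mixtures. The discounted and average criteria are treated in Sections 4 and 5. Section 6 presents the queueing system which shows that the thresholds are sharp.

## 2 The control model

The state space $X$ and the action space $A$ are Borel spaces, and $A(x)$ is the set of actions admissible at $x$. The set $\mathbf K=\{(x,a):a\in A(x)\}$ is Borel and contains the graph of a Borel map. The functions $F$, $c$ and $W:X\to[1,\infty)$ are Borel, and $0\le c(x,a)\le W(x)$.

A policy $\pi$ chooses $a_t\in A(x_t)$ as a Borel function of $(x_0,a_0,\xi_0,\dots,\xi_{t-1},x_t)$. A stationary policy is a Borel selector $f$, and we write $c(x,f)$ for $c(x,f(x))$, and similarly for other functions. The expectation under policy $\pi$, density $\rho$ and initial state $x$ is $E_x^{\pi,\rho}$.

**Optimality criteria.** For a discount factor $\alpha\in(0,1)$, put

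$$V_\rho(\pi,x)=\sum_{t\ge0}\alpha^tE_x^{\pi,\rho}c(x_t,a_t),\qquad J_\rho(\pi,x)=\limsup_{T\to\infty}\frac1T\sum_{t<T}E_x^{\pi,\rho}c(x_t,a_t),$$

and $V_\rho(x)=\inf_\pi V_\rho(\pi,x)$. A policy is *$\alpha$-optimal* for $\rho$ if it minimizes $V_\rho(\cdot,x)$ for every $x$. It is *average optimal* for $\rho$ if it minimizes $J_\rho(\cdot,x)$ for every $x$. We call $\pi$ *uniformly stable* if, for some $\theta<1$ and $C<\infty$,

$$E_x^{\pi,\rho}W(x_t)\le C\theta^tW(x)+C\qquad(\rho\in D,\ x\in X,\ t\ge0).$$

**Assumption 2.1** *a) There is a finite Borel function $\varphi\ge1$ with $W[F(x,a,s)]\le\varphi(s)W(x)$ on $\mathbf K\times\mathbb R^k$.*

*b) All $\rho\in D$ satisfy $\rho\le\bar\rho$, where $\kappa:=\int\varphi^2\bar\rho<\infty$.*

*c) $D$ is totally bounded in $L_1(\mathbb R^k)$.*

When the majorant is bounded, these conditions follow from Assumption 2.3 and Definition 3.1(a)–(c) of [13]; for (c), use the Kolmogorov–Riesz theorem. We may take $0<\bar\rho<\infty$ everywhere. Write

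$$Q_gv(x,a)=\int v[F(x,a,s)]g(s)\,ds,\qquad \|g\|=\int\varphi^2|g|.$$

For $\mu,\rho\in D$, $1\le r\le2$ and $|v|\le W^r$, we have

$$Q_\rho W^r\le\kappa W^r,\qquad |Q_\mu v-Q_\rho v|\le\|\mu-\rho\|W^r,\qquad\|\mu-\rho\|\le\kappa. \tag{4}$$

**Assumption 2.2** *There are $p>1$, $\beta_0\in(0,1)$, $b_0\ge1$ and, for each $\rho\in D$, a stationary policy $f_\rho$ such that*

$$Q_\rho W^p(x,f_\rho)\le\beta_0W^p(x)+b_0,\qquad x\in X.$$

With $\beta=\beta_0^{1/p}$, Jensen's inequality then gives

$$Q_\rho W^r(x,f_\rho)\le\beta W^r(x)+b_0,\qquad1\le r\le p. \tag{5}$$

Throughout, $\chi(y)=1+(y^p-1)/p$ for $y\ge0$. Thus (3) says that $e^{M-1}\le\chi(M)$. The letter $C$ denotes constants that do not depend on the densities, the state or the time.

## 3 Geometric mixtures and stabilization

Let $\mathcal G$ be the set of *geometric mixtures*

$$g=\prod_{i=1}^m\rho_i^{\lambda_i},\qquad m\ge1,\quad\rho_i\in D,\quad\lambda_i>0,\quad\sum_i\lambda_i=1.$$

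These are not normalized. They satisfy $g\le\bar\rho$ and $\int g\le1$.

Given $\pi$ and $x_0=x$, the state $x_n$ is a function of the values $s_0,\dots,s_{n-1}$ of the disturbances. For $g,v\ge0$, put

$$I_n^{\pi,g}v(x)=\int v(x_n)\prod_{t<n}g(s_t)\,ds_0\cdots ds_{n-1}.$$

If $g$ is a density, this equals $E_x^{\pi,g}v(x_n)$.

**Definition 3.1** *Consider the inequality*

$$I_n^{\pi,g}W(x)\le\theta^nW(x)+B,\qquad x\in X. \tag{6}$$

*a) $\theta_{\rm ad}$ is the infimum of those $\theta>0$ for which there are $n\ge1$, $B<\infty$ and a single policy $\pi$ satisfying (6) for all $g\in D$.*

*b) $\theta_{\rm mix}$ is the infimum of those $\theta>0$ for which there are $n\ge1$ and $B<\infty$ such that each $g\in\mathcal G$ has its own policy satisfying (6).*

The second quantity involves no learning. We shall show that it equals the first.

**Lemma 3.2** *For every policy $\pi$ and every $g=\prod_i\rho_i^{\lambda_i}\in\mathcal G$,*

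$$I_n^{\pi,g}W(x)\le\prod_i\big[E_x^{\pi,\rho_i}W(x_n)\big]^{\lambda_i}. \tag{7}$$

**Proof:** The integrand on the left is $\prod_i[W(x_n)\prod_t\rho_i(s_t)]^{\lambda_i}$. Apply Hölder's inequality. ∎

The next lemma allows us to work with bounded likelihood ratios.

**Lemma 3.3** *Suppose that Assumption 2.1 holds. Let $H\ge2$ be an integer, let $K=H^{2H}$, and put $\tilde\rho=\max\{\rho,e^{-K}\bar\rho\}$ for $\rho\in D$. For every geometric mixture $\tilde g=\prod_i\tilde\rho_i^{\lambda_i}$ there is $g\in\mathcal G$ with*

$$\|(\tilde g-g)^+\|\le2\kappa/\sqrt H. \tag{8}$$

**Proof:** Draw independent indices $i_1,i_2,\dots$ with law $\lambda$. For $j=1,\dots,H$, put $n_j=H^{2j-1}$ and

$$g_j=\prod_{l\le n_j}\rho_{i_l}^{1/n_j}\in\mathcal G.$$

Fix $s$ and define

$$Y_l=\log\frac{\bar\rho(s)}{\rho_{i_l}(s)}\in[0,\infty],\qquad\tau(u)=E\min\{Y_1,u\},\qquad\bar\tau=\tau(K).$$

Then $\tilde g(s)=\bar\rho(s)e^{-\bar\tau}$ and $g_j(s)=\bar\rho(s)e^{-\bar Y}$, where $\bar Y$ is the average of $Y_1,\dots,Y_{n_j}$.

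Let $u=H^{2j-2}$ and $v=H^{2j}$. The probability that one of these $Y_l$ exceeds $v$ is at most $n_j\bar\tau/v=\bar\tau/H$. Outside that event, $\bar Y$ is the sum of two averages:

- the average of $\min\{Y_l,u\}$, which has mean at most $\bar\tau$ and variance at most $u\bar\tau/n_j=\bar\tau/H$;
- the average of $\min\{Y_l,v\}-\min\{Y_l,u\}$, which is nonnegative with mean $\tau(v)-\tau(u)$.

Since $(e^{-\bar\tau}-e^{-y})^+\le e^{-\bar\tau}\min\{1,(y-\bar\tau)^+\}$, we get

$$E(\tilde g-g_j)^+(s)\le\bar\rho(s)e^{-\bar\tau}\Big[\frac{\bar\tau}H+\sqrt{\frac{\bar\tau}H}+\tau(H^{2j})-\tau(H^{2j-2})\Big].$$

The last difference telescopes in $j$. Hence the average of the right side over $j$ is at most

$$\bar\rho(s)e^{-\bar\tau}\big[2\bar\tau/H+\sqrt{\bar\tau/H}\big]\le2\bar\rho(s)/\sqrt H.$$

Multiply by $\varphi^2(s)$ and integrate. It follows that some realization of some $g_j$ satisfies (8). ∎

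**Theorem 3.4** *Under Assumption 2.1,*

$$\theta_{\rm ad}=\theta_{\rm mix}.$$

*Moreover, let $\theta>\theta_{\rm mix}$. For every $r>1$ close enough to $1$, there are $n\ge1$, $B<\infty$ and a policy $\sigma$ such that*

$$E_x^{\sigma,\rho}W^r(x_n)\le\theta^nW^r(x)+B\qquad(\rho\in D,\ x\in X). \tag{9}$$

**Proof:** Lemma 3.2 gives $\theta_{\rm mix}\le\theta_{\rm ad}$. By Jensen's inequality, (9) gives $\theta_{\rm ad}\le\theta^{1/r}$. It is therefore enough to prove (9).

Choose $\theta_0<\theta$, $\ell\ge1$ and $B_0>0$ such that each $g\in\mathcal G$ has a policy with $I_\ell^{\pi,g}W\le\theta_0^\ell W+B_0$. Choose $\delta>0$ so that $d:=\theta_0^\ell+3\delta$ satisfies $(1+\delta)^2d<\theta^\ell$. Take $H$ in Lemma 3.3 with $2\ell\kappa^\ell/\sqrt H\le\delta$. Finally, let $r\in(1,\sqrt2\,]$ be so close to $1$ that

$$\Big(\int\varphi^{r^2}\bar\rho\Big)^\ell-\Big(\int\varphi\bar\rho\Big)^\ell\le\delta,\qquad d_1:=(1+\delta)\big[(1+\delta)d\big]^{1/r}<\theta^\ell.$$

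The first condition can be met by dominated convergence.

*Step 1: policies for the modified mixtures.* We claim that each $\tilde g$ as in Lemma 3.3 has a policy $\pi$ with

$$I_\ell^{\pi,\tilde g}W^{r^2}\le d\,W^{r^2}+B_1,\qquad B_1:=\kappa^\ell(B_0/\delta)^{r^2}. \tag{10}$$

Use the policy of the mixture $g$ in (8). We have

$$Z:=\frac{W(x_\ell)}{W(x)}\le\bar Z:=\prod_{t<\ell}\varphi(s_t),$$

and, by telescoping,

$$\prod_t\tilde g(s_t)\le\prod_tg(s_t)+\sum_t(\tilde g-g)^+(s_t)\prod_{t'\ne t}\bar\rho(s_{t'}).$$

Consequently,

$$\int Z\prod_t\tilde g(s_t)\le\theta_0^\ell+B_0/W(x)+\delta.$$

Since $\bar Z\ge1$, we also have $Z^{r^2}-Z\le\bar Z^{r^2}-\bar Z$. So replacing $Z$ by $Z^{r^2}$ increases the integral by at most $\delta$. This proves (10) when $W(x)\ge B_0/\delta$. For other $x$, the left side of (10) is at most $\kappa^\ell W^{r^2}(x)\le B_1$.

*Step 2: a finite net.* Put $r'=r/(r-1)$. For $0\le y\le e^K$ we have $y^{r'}\le y+r'e^{Kr'}(y-1)^+$. Taking $y=\rho/\tilde\mu$ gives

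$$\int(\rho/\tilde\mu)^{r'}\tilde\mu\le1+r'e^{Kr'}\|\rho-\mu\|_{L_1},\qquad\rho,\mu\in D.$$

By total boundedness, there are $\rho_1,\dots,\rho_m\in D$ such that each $\rho\in D$ has an index $i$ with

$$\Big[\int(\rho/\tilde\rho_i)^{r'}\tilde\rho_i\Big]^{\ell/r'}\le1+\delta. \tag{11}$$

*Step 3: the policy.* Choose $\eta>0$ with $\exp(\eta\ell K+\eta\ell^2K^2/8)\le1+\delta$. Fix a finite $\eta$-net, for the sum norm, of the probability vectors in $\mathbb R^m$. Stage $j$ consists of the times $j\ell\le t<(j+1)\ell$. At its beginning, compute from the observed disturbances

$$L_{i,j}=\prod_{t<j\ell}\tilde\rho_i(s_t),\qquad\Psi_j=\Big(\sum_{i=1}^mL_{i,j}^\eta\Big)^{1/\eta},\qquad\lambda_i=\frac{L_{i,j}^\eta}{\Psi_j^\eta}.$$

Let $\lambda'$ be the first point of the net within $\eta$ of $\lambda$, and put $\tilde g_j=\prod_i\tilde\rho_i^{\lambda'_i}$. During stage $j$, the policy $\sigma$ runs the policy of Step 1 for $\tilde g_j$, started afresh at $x_{j\ell}$. Only finitely many policies are involved, so $\sigma$ is Borel.

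In the following, sums and products in $t$ run over stage $j$. Put

$$Y_i=\sum_t\log\frac{\tilde\rho_i(s_t)}{\bar\rho(s_t)}\in[-\ell K,0].$$

Hoeffding's lemma states that $\log Ee^{\eta Y}\le\eta EY+\eta^2b^2/8$ when $Y$ lies in an interval of length $b$. Applying it, and then replacing $\lambda$ by $\lambda'$, we get

$$\frac{\Psi_{j+1}}{\Psi_j}=\Big(\sum_i\lambda_ie^{\eta Y_i}\Big)^{1/\eta}\prod_t\bar\rho(s_t)\le(1+\delta)\prod_t\tilde g_j(s_t). \tag{12}$$

Define $U_j=\int W^{r^2}(x_{j\ell})\Psi_j\,ds_0\cdots ds_{j\ell-1}$. Integrating first over stage $j$, we obtain from (10) and (12)

$$U_{j+1}\le(1+\delta)\Big[dU_j+B_1\int\Psi_j\Big].$$

Here $U_0=m^{1/\eta}W^{r^2}(x)$ and $\int\Psi_j\le m^{1/\eta}\kappa^{j\ell}$. Therefore

$$U_j\le m^{1/\eta}[(1+\delta)d]^jW^{r^2}(x)+C_j,$$

with $C_j$ finite and independent of $x$.

*Step 4: conclusion.* Given $\rho\in D$, take $i$ as in (11). Since $L_{i,j}\le\Psi_j$, Hölder's inequality yields

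$$E_x^{\sigma,\rho}W^r(x_{j\ell})\le(1+\delta)^jU_j^{1/r}\le m^{1/(r\eta)}d_1^{\,j}\,W^r(x)+(1+\delta)^jC_j^{1/r}.$$

As $d_1<\theta^\ell$, this is (9) with $n=j\ell$ for a sufficiently large $j$. ∎

We next give conditions under which the drift of the individual densities controls their mixtures.

**Theorem 3.5** *Under Assumptions 2.1 and 2.2, we have $\theta_{\rm mix}<1$ in each of the following cases:*

*a) every $A(x)$ has at most $p$ elements;*

*b) $\varphi\le M$, where $M>1$ satisfies (3);*

*c) $D$ is convex.*

**Proof:** Let $g=\prod_i\rho_i^{\lambda_i}$. In case (c), $g\le\mu:=\sum_i\lambda_i\rho_i\in D$, and the assertion follows from (5) for $f_\mu$.

In the other cases, let $f(x)=f_{\rho_i}(x)$ for the least $i$ that minimizes $Q_gW(x,f_{\rho_i})$. Fix $x$ and put

$$y_i(s)=\frac{W[F(x,f_{\rho_i},s)]}{W(x)},\qquad\zeta=\beta_0+b_0W^{-p}(x),$$

so that $\int y_i^p\rho_i\le\zeta$. It suffices to prove

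$$\min_i\int y_ig\le1+\frac{\zeta-1}p. \tag{13}$$

Indeed, (13) gives $Q_gW(x,f)\le[1-(1-\beta_0)/p]W(x)+b_0$.

a) Some action is recommended at $x$ by a set $S$ of indices with total weight $w=\sum_{i\in S}\lambda_i\ge1/p$. Let $y$ be the common value of the $y_i$, $i\in S$. By the inequalities of Hölder and Jensen,

$$\int yg=\int\prod_{i\in S}(y^{1/w}\rho_i)^{\lambda_i}\prod_{i\notin S}\rho_i^{\lambda_i}\le\prod_{i\in S}\Big(\int y^{1/w}\rho_i\Big)^{\lambda_i}\le\zeta^{1/p}.$$

This implies (13), by concavity of $\zeta^{1/p}$.

b) We first show that $e^{y-1}\le\chi(y)$ on all of $[0,M]$. The function $u(y)=\log\chi(y)-y+1$ vanishes at $1$. Its derivative has the sign of $P(y)=y^{p-1}-\chi(y)$, and

$$P(1)=0,\qquad P'(y)=y^{p-2}(p-1-y).$$

If $p\le2$, then $u$ decreases strictly on $[1,\infty)$, contrary to (3). So $p>2$. Then $u$ decreases on $[0,1]$, while on $[1,\infty)$ it first increases and then decreases. As $u(M)\ge0$, we have $u\ge0$ on $[0,M]$.

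It follows that

$$\sum_i\lambda_iy_i\le\exp\Big(\sum_i\lambda_iy_i-1\Big)\le\prod_i\chi(y_i)^{\lambda_i}.$$

Multiplying by $g$ and using Hölder's inequality, we obtain

$$\sum_i\lambda_i\int y_ig\le\prod_i\Big(\int\chi(y_i)\rho_i\Big)^{\lambda_i}\le1+\frac{\zeta-1}p,$$

which proves (13). ∎

## 4 Adaptive policies in the discounted case

**Definition 4.1** [15] *A policy $\pi$ is asymptotically discount optimal for $\rho$ if $E_x^{\pi,\rho}\Phi_\rho(x_t,a_t)\to0$ for every $x$, where*

$$\Phi_\rho(x,a)=c(x,a)+\alpha Q_\rho V_\rho(x,a)-V_\rho(x).$$

We use this notion only when an $\alpha$-optimal stationary policy exists. Then $V_\rho$ is Borel and $\Phi_\rho\ge0$.

**Density estimation.** Given $m$ candidate densities and $t$ observations, the minimum distance estimate selects a candidate whose expected $L_1$ error is at most three times that of the best candidate, plus $4m^2/\sqrt t$ ([18]; [5, Chapter 6]). Apply this to slowly refined nets of $D$, and note that for every $R>0$,

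$$\|\mu-\rho\|\le R^2\|\mu-\rho\|_{L_1}+\int_{\{\varphi>R\}}\varphi^2\bar\rho.$$

We obtain estimators $\hat\rho_t$ based on $\xi_0,\dots,\xi_{t-1}$, each with finitely many values in $D$, and positive numbers $e_t\to0$ such that

$$E^\rho\|\hat\rho_t-\rho\|\le e_t,\qquad\rho\in D. \tag{14}$$

**Definition 4.2** *Suppose that Assumptions 2.1 and 2.2 hold and that $\theta_{\rm mix}<1$. Fix $\theta<1$, $1<r\le\min\{p,2\}$, $n$, $B$ and $\sigma$ satisfying (9). Block $j$ consists of the times $jn\le t<(j+1)n$. For $j\ge1$, put*

$$t_j=n2^{\lfloor\log_2j\rfloor},\qquad\mu_j=\hat\rho_{t_j},\qquad\varepsilon_j=e_{t_j},$$

*and call block $j$ regular if $W^r(x_{jn})\le1/\varepsilon_j$. The policy $\pi^*$ uses $f_{\mu_j}$ in a regular block. In every other block, including block $0$, it runs $\sigma$ afresh.*

**Lemma 4.3** *The policy $\pi^*$ is uniformly stable. For $t$ in block $j\ge1$, let*

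$$\Delta_t=\|\mu_j-\rho\|+1\{\text{block }j\text{ is not regular}\}.$$

*Then $\sup_{\rho\in D}E_x^{\pi^*,\rho}[W(x_t)\Delta_t]\to0$ for every $x$.*

**Proof:** Put $\delta_0=(1-\beta)/2$ and $\beta_1=\beta+\delta_0<1$. By (4) and (5), if $\|\mu-\rho\|\le\delta_0$, then

$$Q_\rho W^u(x,f_\mu)\le\beta_1W^u(x)+b_0,\qquad u\in\{1,r\}. \tag{15}$$

Given the history at time $jn$, the conditional expectation of $W^r(x_{(j+1)n})$ is at most:

- $\theta^nW^r(x_{jn})+B$, if the block is not regular;
- $\beta_1^nW^r(x_{jn})+b_0/(1-\beta_1)$, if it is regular and $\|\mu_j-\rho\|\le\delta_0$;
- $\kappa^n/\varepsilon_j$ in the remaining case.

By (14), the remaining case has probability at most $\varepsilon_j/\delta_0$. Thus, with $\theta_1=\max\{\theta,\beta_1\}$,

$$EW^r(x_{(j+1)n})\le\theta_1^nEW^r(x_{jn})+C.$$

Iterating, and using (4) inside the blocks, we get $EW^r(x_t)\le C\theta_1^tW^r(x)+C$. Uniform stability follows from Jensen's inequality.

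Markov's inequality and (14) now give $E\Delta_t\le C\varepsilon_jW^r(x)$. Since $\Delta_t\le1+\kappa$, the last assertion follows from Hölder's inequality with exponents $r$ and $r/(r-1)$. ∎

**Theorem 4.4** *Suppose that Assumptions 2.1 and 2.2 hold, and that each $f_\rho$ is $\alpha$-optimal for $\rho$. A uniformly stable policy that is asymptotically discount optimal for all $\rho\in D$ exists if and only if $\theta_{\rm mix}<1$. In that case $\pi^*$ is such a policy.*

**Proof:** Uniform stability implies $\theta_{\rm ad}<1$, so the condition is necessary by Theorem 3.4.

Conversely, let $\theta_{\rm mix}<1$. By (5) and the optimality of $f_\mu$, we have $0\le V_\mu\le CW$ and $\Phi_\mu(x,f_\mu)=0$. Hence, by (4),

$$c(x,f_\mu)+\alpha Q_\rho V_\mu(x,f_\mu)\le V_\mu(x)+C\|\mu-\rho\|W(x).$$

If $\|\mu-\rho\|\le\delta_0$, we iterate this inequality and use (15) to obtain

$$V_\rho(x)\le V_\rho(f_\mu,x)\le V_\mu(x)+C\|\mu-\rho\|W(x).$$

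If $\|\mu-\rho\|>\delta_0$, the same bound on $V_\rho$ follows from $V_\rho\le CW$. By symmetry,

$$|V_\rho-V_\mu|\le C\|\mu-\rho\|W.$$

Together with (4), this gives $|\Phi_\rho-\Phi_\mu|\le C\|\mu-\rho\|W$. In particular,

$$\Phi_\rho(x,f_\mu)\le C\|\mu-\rho\|W(x).$$

Also $\Phi_\rho\le CW$ on $\mathbf K$. Under $\pi^*$ we therefore have $0\le\Phi_\rho(x_t,a_t)\le CW(x_t)\Delta_t$ for $t\ge n$, and Lemma 4.3 completes the proof. ∎

## 5 Adaptive policies in the average case

For the average criterion we use conditions (c)(i)–(ii) of Definition 5.1 in [13], which come from [6]. We impose them on the optimal policies only.

**Assumption 5.1** *There are $p>1$, $\beta_0\in(0,1)$ and $b_0\ge1$ with the following property. Each $\rho\in D$ has an average optimal stationary policy $f_\rho$, a probability measure $\nu_\rho$ on $X$ with $\nu_\rho(W^p)\le b_0$, and a Borel function $\psi_\rho\ge0$, such that the kernel*

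$$T_\rho v(x)=Q_\rho v(x,f_\rho)-\psi_\rho(x)\nu_\rho(v)$$

*is nonnegative and satisfies $T_\rho W^p\le\beta_0W^p$.*

This implies Assumption 2.2, so Definition 4.2 and Lemma 4.3 apply with these policies $f_\rho$. The solution of the Poisson equation below is standard; compare [17].

**Lemma 5.2** *Under Assumptions 2.1 and 5.1, the optimal average cost for $\rho$ is a constant $J^*_\rho\le C$, and there is a Borel function $\phi_\rho$ with $|\phi_\rho|\le CW$ such that*

$$J_\rho^*+\phi_\rho(x)=c(x,f_\rho)+Q_\rho\phi_\rho(x,f_\rho). \tag{16}$$

*Moreover, $|J_\rho^*-J_\mu^*|\le C\|\rho-\mu\|$ for $\rho,\mu\in D$.*

**Proof:** The kernel $T_\rho$ is substochastic, so $T_\rho W\le\beta W$. Hence $R=\sum_{t\ge0}T_\rho^t$ satisfies $RW\le W/(1-\beta)$. With $c_\rho=c(\cdot,f_\rho)$, define

$$J_\rho^*=\frac{\nu_\rho(Rc_\rho)}{\nu_\rho(R1)},\qquad\phi_\rho=R(c_\rho-J_\rho^*).$$

The stated bounds hold because $R1\ge1$. Since $\nu_\rho(\phi_\rho)=0$, we have

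$$Q_\rho\phi_\rho(\cdot,f_\rho)=T_\rho\phi_\rho=\phi_\rho-c_\rho+J_\rho^*,$$

which is (16). By (16) and (5), the average cost of $f_\rho$ is $J_\rho^*$. This is the optimal cost by assumption.

From (16) for $\mu$ and from (4),

$$c(x,f_\mu)+Q_\rho\phi_\mu(x,f_\mu)-\phi_\mu(x)\le J_\mu^*+C\|\mu-\rho\|W(x). \tag{17}$$

If $\|\mu-\rho\|\le\delta_0$, average (17) along the process governed by $f_\mu$ and $\rho$. By (15), this yields

$$J_\rho^*\le J_\rho(f_\mu,x)\le J_\mu^*+C\|\mu-\rho\|.$$

For larger distances use $J_\rho^*\le C$. Symmetry finishes the proof. ∎

**Theorem 5.3** *Suppose that Assumptions 2.1 and 5.1 hold. A uniformly stable policy that is average optimal for all $\rho\in D$ exists if and only if $\theta_{\rm mix}<1$. In that case $\pi^*$ is such a policy.*

**Proof:** Necessity follows as in Theorem 4.4. For sufficiency, let $t$ lie in block $j\ge1$. Under $\pi^*$,

$$c(x_t,a_t)-J_\rho^*\le\phi_{\mu_j}(x_t)-Q_\rho\phi_{\mu_j}(x_t,a_t)+CW(x_t)\Delta_t.$$

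In a regular block this follows from (17) and Lemma 5.2. In any other block it holds because $\Delta_t\ge1$ and the other terms are bounded by $CW(x_t)$.

The estimate $\mu_j$ is known at time $t$, so

$$E\,Q_\rho\phi_{\mu_j}(x_t,a_t)=E\,\phi_{\mu_j}(x_{t+1}).$$

Take expectations and sum over $n\le t<T$. The estimate is updated only $O(\log T)$ times, so the terms containing $\phi$ telescope to $O(\log T)$ boundary terms. By uniform stability, each is at most $CW(x)$ in absolute value. Divide by $T$ and apply Lemma 4.3 to obtain $J_\rho(\pi^*,x)\le J_\rho^*$. ∎

## 6 Example

Consider a single server queue with $N$ service modes:

$$x_{t+1}=\big(x_t+h(a_t,\xi_t)\big)^+,\qquad X=[0,\infty),\qquad A(x)=\{1,\dots,N\}. \tag{18}$$

Here $x_t$ is the waiting time of customer $t$, and $\xi_t\in\mathbb R$ describes that customer and is revealed during service. The increment $h(a,s)$ is the service time in mode $a$ minus the interarrival time. We take

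$$c(x,a)=W(x)=e^x,\qquad y(a,s)=e^{h(a,s)}\le M,\qquad M>1.$$

Then $W[F(x,a,s)]=\max\{1,y(a,s)W(x)\}$, so we may take $\varphi=M$.

For $g\in\mathcal G$, put

$$\gamma(g)=\min_a\int y(a,s)g(s)\,ds.$$

Every action satisfies $Q_gW(x,a)\ge\gamma(g)W(x)$, and a minimizing action satisfies $Q_gW(x,a)\le\gamma(g)W(x)+1$. Thus $\theta_{\rm mix}=\sup_{g\in\mathcal G}\gamma(g)$. Moreover, by Lemma 3.2, every policy satisfies

$$\max_iE_x^{\pi,\rho_i}W(x_t)\ge\gamma(g)^tW(x),\qquad g=\prod_i\rho_i^{\lambda_i}. \tag{19}$$

This also holds for randomized policies: include the controller's independent randomization in the integral in (7).

For a first illustration, take two modes and two customer types. Let $y=3$ when the mode equals the type, and $y=1/2$ otherwise. Under $\rho_i$, let type $i$ have probability $1/10$. Mode $i$ then satisfies (2) with $p=3/2$, because

$$0.1\cdot3^{3/2}+0.9\cdot2^{-3/2}<0.84.$$

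However, $\sqrt{\rho_1\rho_2}$ gives mass $0.3$ to each type, so $\gamma=0.3\,(3+1/2)=1.05$. By (19), no policy keeps the expected cost bounded for both densities. The following theorem carries this up to the thresholds of Theorem 3.5.

**Theorem 6.1** *Let $p>1$. Consider any of the following cases:*

*a) an integer $N>p$ is given, and $M$ is sufficiently large;*

*b) a number $M>1$ violating (3) is given, and $N$ is sufficiently large;*

*c) $p<2$, $N=2$, and $M>1$ is arbitrary.*

*Then there are a queue (18) with $\varphi=M$, a class $D=\{\rho_1,\dots,\rho_N\}$ of compactly supported $C^\infty$ densities, and a number $\gamma>1$ with the following properties.*

*i) Assumptions 2.1, 2.2 and 5.1 hold with exponent $p$ and $f_{\rho_i}\equiv i$. This policy is also $\alpha$-optimal for $\rho_i$, for every $\alpha\in(0,1)$.*

*ii) For every policy $\pi$, randomized or not, and every $x$, there is an $i$ such that $E_x^{\pi,\rho_i}c(x_t,a_t)\ge\gamma^t$ for infinitely many $t$. For this $i$ and every $\alpha\in(0,1)$,*

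$$J_{\rho_i}(\pi,x)=\infty,\qquad\limsup_{t\to\infty}\big[E_x^{\pi,\rho_i}\Phi_{\rho_i}(x_t,a_t)\big]^{1/t}\ge\gamma.$$

**Proof:** *Step 1: an inequality.* We first find $y_1,\dots,y_N\in(0,M]$ with

$$\Big(\frac1N\sum_jy_j\Big)^N>\prod_j\chi(y_j). \tag{20}$$

For the vector $(M,1,\dots,1)$, this reads

$$\Big(1+\frac{M-1}N\Big)^N>\chi(M).$$

In case (a), it holds for large $M$, since $\chi(M)$ has order $M^p$. In case (b), it holds for large $N$, since the left side tends to $e^{M-1}$.

In case (c), take $(M,1/M)$. For $y\ne1$, the quantity $\chi(y)=1+\int_1^yu^{p-1}du$ increases strictly with $p$. Hence

$$\chi(M)\chi(1/M)<\frac{1+M^2}2\cdot\frac{1+M^{-2}}2=\Big(\frac{M+1/M}2\Big)^2.$$

*Step 2: the model.* Define $d>0$ and $S$ by

$$1+2d=\frac{N^{-1}\sum_jy_j}{\prod_j\chi(y_j)^{1/N}},\qquad S=\sum_j\frac1{\chi(y_j)}.$$

For small $\varepsilon>0$, put

$$z=\frac{1-\varepsilon N(1+d)}{1-\varepsilon S}=1+O(\varepsilon),$$

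so that $z\in(0,M]$. Let $\omega$ be a $C^\infty$ density with compact support in $(0,1)$. Reading the subscripts of $y$ modulo $N$, define

$$\rho_i(s)=(1-\varepsilon S)\,\omega(s)+\varepsilon\sum_{j=1}^N\frac{\omega(s-j)}{\chi(y_{i+j})}.$$

Let $y(a,s)=y_{a+j}$ for $s\in[j,j+1)$, $1\le j\le N$, and let $y(a,s)=z$ elsewhere. Assumption 2.1 clearly holds.

Since $\chi(z)=z+O(\varepsilon^2)$,

$$\int\chi(y(i,s))\rho_i(s)\,ds=(1-\varepsilon S)\chi(z)+\varepsilon N=1-\varepsilon Nd+O(\varepsilon^2).$$

Fix $\varepsilon$ so small that this is less than $1$. Then $\beta_0:=\int y(i,s)^p\rho_i(s)\,ds<1$, and this number does not depend on $i$. The kernel conditions of Assumption 5.1 hold with $b_0=1$, with $\nu_{\rho_i}$ the point mass at $0$, and with

$$\psi_{\rho_i}(x)=P^{\rho_i}\{x+h(i,\xi_0)\le0\}.$$

On the other hand, for $g=\prod_i\rho_i^{1/N}$ and every action $a$,

$$\int y(a,s)g(s)\,ds=(1-\varepsilon S)z+\varepsilon N(1+2d)=1+\varepsilon Nd=:\gamma>1. \tag{21}$$

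*Step 3: optimality of mode $i$.* For $u>0$,

$$P^{\rho_i}\{y(a,\xi_0)>u\}=(1-\varepsilon S)1\{z>u\}+\varepsilon\sum_{j:\,y_{a+j}>u}\frac1{\chi(y_{i+j})}.$$

The number of terms in the sum does not depend on $a$. For $a=i$, they are the smallest of the numbers $1/\chi(y_l)$, because $\chi$ is increasing. So mode $i$ gives the stochastically smallest increment. Hence, for every nondecreasing $v\ge0$,

$$Q_{\rho_i}v(x,a)\ge Q_{\rho_i}v(x,i), \tag{22}$$

and the right side is again nondecreasing in $x$. By backward induction, the constant policy $i$ minimizes $E_x^{\pi,\rho_i}W(x_t)$ for every $t$. It is therefore optimal for both criteria, which proves (i).

*Step 4: failure of every policy.* By (19) and (21), there is an $i$ for which $w_t:=E_x^{\pi,\rho_i}W(x_t)\ge\gamma^t$ infinitely often. In particular, $J_{\rho_i}(\pi,x)=\infty$.

The function $V_{\rho_i}-W$ is nonnegative and nondecreasing. Since $\Phi_{\rho_i}(\cdot,i)=0$, inequality (22) gives, at every state $x'$,

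$$\Phi_{\rho_i}(x',a)\ge\alpha\big[Q_{\rho_i}W(x',a)-Q_{\rho_i}W(x',i)\big].$$

Together with (5), this yields

$$w_{t+1}\le\beta w_t+1+\alpha^{-1}E_x^{\pi,\rho_i}\Phi_{\rho_i}(x_t,a_t).$$

If the last expectation were $O(\gamma_1^t)$ for some $\gamma_1\in(1,\gamma)$, then $w_t$ would also be $O(\gamma_1^t)$, a contradiction. This proves (ii). ∎

These queues satisfy Assumptions 2.1 and 2.3 of [13]. Their densities satisfy the smoothness and majorant conditions of that paper.

**Corollary 6.2** *Fix $p>1$, an integer $N\ge2$, a number $M>1$, and one of the two criteria. Consider the models that satisfy, with exponent $p$, the hypotheses of Theorem 4.4 or of Theorem 5.3, respectively. Call such a model solvable if a single policy is asymptotically discount optimal, respectively average optimal, for all $\rho\in D$.*

*a) All models with at most $N$ actions in each state are solvable if and only if $p\ge N$.*

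*b) All models with $\varphi\le M$ are solvable if and only if $M^p-1\ge p(e^{M-1}-1)$.*

*c) All models with two actions and $\varphi\le M$ are solvable if and only if $p\ge2$.*

**Proof:** Sufficiency follows from Theorems 3.5, 4.4 and 5.3. Necessity follows from Theorem 6.1. ∎

## 7 Concluding remarks

The obstruction in Theorem 6.1 is not slow estimation. The class $D$ is finite, so the true density can be identified with exponentially small probability of error. What matters is that the disturbances which keep the densities hard to distinguish also drive the state upward. The mass of a geometric mixture measures how rare those disturbances are, and Theorem 3.4 shows that this accounts exactly for the loss of stability. The loss is one of expected costs; we make no claim of almost sure instability.

The positive results use observability of the disturbances and, unlike [13], assume that optimal stationary policies exist. When both $N\ge3$ and $M$ are prescribed, Theorem 3.5 gives sufficient conditions for solvability, and any solution of (20) gives a counterexample. We have not determined the exact threshold in that joint case.

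## References

[1] S. Adler and V. Subramanian, *Bayesian learning of optimal policies in Markov decision processes with countably infinite state-space*, Adv. Neural Inf. Process. Syst., 36 (2023); arXiv:2306.02574.

[2] D. Blackwell, *An analog of the minimax theorem for vector payoffs*, Pacific J. Math., 6 (1956), 1–8.

[3] N. Cesa-Bianchi and G. Lugosi, Prediction, Learning, and Games, Cambridge University Press, 2006.

[4] H. Chernoff, *A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations*, Ann. Math. Statist., 23 (1952), 493–507.

[5] L. Devroye and G. Lugosi, Combinatorial Methods in Density Estimation, Springer, New York, 2001.

[6] E.I. Gordienko and O. Hernández-Lerma, *Average cost Markov control processes with weighted norms: existence of canonical policies*, Applicationes Math., 23 (1995), 199–218.

[7] E.I. Gordienko and J.A. Minjárez-Sosa, *Adaptive control for discrete-time Markov processes with unbounded costs: discounted criterion*, Kybernetika, 34 (1998), 217–234.

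[8] E.I. Gordienko and J.A. Minjárez-Sosa, *Adaptive control for discrete-time Markov processes with unbounded costs: average criterion*, Math. Methods Oper. Res., 48 (1998), 37–55.

[9] L. Guo, *On critical stability of discrete-time adaptive nonlinear control*, IEEE Trans. Automat. Control, 42 (1997), 1488–1499.

[10] H. Li, *Adaptive control for general nonlinear stochastic systems*, arXiv:2610.35182, 2026.

[11] P. Mandl, *Estimation and control in Markov chains*, Adv. Appl. Probab., 6 (1974), 40–60.

[12] N. Merhav, *On optimum strategies for minimizing the exponential moments of a given cost function*, arXiv:1103.2882, 2011.

[13] J.A. Minjárez-Sosa, *Adaptive policies for discrete-time Markov control processes with unbounded costs: average and discounted criteria*, Morfismos, 3 (1999), no. 1, 41–67.

[14] G. Ranade and A. Sahai, *Control capacity*, arXiv:1701.04187, 2017.

[15] M. Schäl, *Estimation and control in discounted stochastic dynamic programming*, Stochastics, 20 (1987), 51–71.

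[16] D. Shah, Q. Xie and Z. Xu, *Stable reinforcement learning with unbounded state space*, arXiv:2006.04353, 2020.

[17] O. Vega-Amaya, *The average cost optimality equation: a fixed point approach*, Bol. Soc. Mat. Mexicana (3), 9 (2003), 185–195.

[18] Y.G. Yatracos, *Rates of convergence of minimum distance estimators and Kolmogorov's entropy*, Ann. Statist., 13 (1985), 768–774.
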